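# Balancing a table in all norms at once: optimal bounds and a parallel approximation scheme for the quadratic transportation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a nonnegative table is corrected to have prescribed margins, there is seldom a reason to prefer one norm of the correction to another. We determine how well a single correction can serve all symmetric norms at once. For $n\times n$ matrices the best possible factor is $\Theta(\log n/\log\log n)$. With forbidden cells it is $\Theta(h\log n/\log(h\log n))$, where $h\le n^{1/3}$ bounds the triangular rank of the pattern. For tables with any fixed number $d\ge3$ of indices it is $2^{\Theta(\sqrt{\log n})}$. One parallel algorithm attains all these bounds and meets the constraints exactly. It also solves the quadratic transportation problem to relative error $\varepsilon$. For fixed $\varepsilon$ this takes nearly linear work and polylogarithmic depth for matrices of small triangular rank, and almost linear work and depth $n^{o(1)}$ for multi-index tables.

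## 1. Introduction

Giving up exact optimality often makes an optimization problem easier, particularly on a parallel machine. It is especially reasonable when the objective function was chosen for convenience. In that case a good solution should also remain good under the other objectives that might have been chosen.

Forecast reconciliation is a problem of this kind. Sales are forecast for every client and product, the totals are forecast separately, and the detailed table must be corrected to agree with the totals. Rotin, Gusakov and Gusakov [1] model this as a quadratic transportation problem (QTP) with forbidden cells. They require exact feasibility but only approximate optimality, since another norm could have replaced the Euclidean one. Their method is proportional fitting [2], which refers to no norm. They report moderate relative errors in experiments and expect an extension to more indices.

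This raises two questions. How accurate can a method be if it is not told the norm? And if it is told the norm, can it guarantee a small relative error and exact feasibility in few parallel steps? We answer both.

Fix $d\ge2$ and consider a table with $d$ indices, each taking at most $n$ values, where $n\ge16$. Let $\mathcal P$ be the set of forbidden cells and $N$ the number of allowed ones. Tables are vectors indexed by the allowed cells $e$. A *line* is the set of cells with one index fixed; for $d=2$ it is a row or a column. Lines without allowed cells may be ignored. The operator $B$ maps a table to its line sums, so $\|BZ\|_1\le d\|Z\|_1$. Given a table $A\ge0$ and a vector $p$ of targets, put

$$\mathcal X=\{X\ge0: BX=p\},\qquad V(Y)=\|p-BY\|_1 .$$

The elements of $\mathcal X$ are called *admissible*. The QTP is to minimize $\|X-A\|_2$ over $\mathcal X$.

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Call $X\in\mathcal X$ **$\kappa$-universal** if

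$$\|X-A\|\le\kappa\,\|X'-A\|\quad\text{for every }X'\in\mathcal X\text{ and every symmetric norm.}$$

For $d=2$, the *triangular rank* is the greatest length of a sequence of allowed cells $(i_1,j_1),(i_2,j_2),\dots$ with $(i_a,j_b)\in\mathcal P$ whenever $a>b$. It equals $1$ if $\mathcal P=\emptyset$, and it is small for many natural patterns (Remark 1). We treat two cases:

* **(a)** $d=2$ and the triangular rank is at most $h\le n$. If $\mathcal P\neq\emptyset$, the targets are integers.
* **(b)** $d\ge3$ and $\mathcal P=\emptyset$.

Theorem 1 constructs universal tables, Theorem 2 gives the approximation scheme, and Theorem 3 shows that the factors in Theorem 1 are best possible.

Logarithms are binary, and implied constants may depend on $d$. *Work* counts operations on real numbers, and *depth* is parallel time. Put $\ell=\log n$ if $\mathcal P=\emptyset$, and $\ell=\log(n+V(A))$ otherwise. Our complexity parameter is

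$$Q=h\ell\ \text{ in case (a)},\qquad Q=2^{\sqrt{\log n}}\ \text{ in case (b)}.$$

Throughout, we assume that $\mathcal X\ne\emptyset$ and $V(A)>0$.

## 2. The algorithm and its convergence analysis

The algorithm keeps a table $Y$ in a slowly growing box around $A$ and repeatedly tries to halve $V(Y)$. It uses parameters $H_t,\Gamma_t$ for $t=1,2,\dots$, defined as follows:

$$\text{(a)}\quad \mu=\sqrt{h\log n},\quad L=1+\lfloor\log_\mu n\rfloor,\quad H_t=8hLt^2,\quad \Gamma_t=\frac{8\mu}{hLt^4};$$

$$\text{(b)}\quad \lambda=2^{\lceil\sqrt{\log n}\rceil},\quad L=2+\lfloor\log_\lambda n\rfloor,\quad H_t=8dL\,d^{\,dL},\quad \Gamma_t=(L\lambda)^d .$$

**One pass.** The input is a table $Y$, numbers $\tau,\rho>0$ and an integer $H$. Put $b=p-BY$, $V=V(Y)$ and $\delta=V/N$. Let $k$ be the least odd integer with $2^k\ge2HN$, and let $\eta=1/(64d^2k^2H)$. Define $z_e(g)$ to be $\delta g^k$ truncated to the interval

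$$[\,\max(a_e-\tau,0)-y_e,\ \ a_e+\rho-y_e\,].\tag{1}$$

Each line $i$ carries a potential $u_i$, initially zero. Repeat two steps.

1. Compute $g=B^{T}u$, the table $Z=(z_e(g_e))$, and the residual $r=b-BZ$.
2. Call line $i$ *free* if $|u_i+\eta\operatorname{sign}r_i|\le H$. Let $R$ be the sum of $|r_i|$ over the free lines. If $R\le V/16$, return $Z$. Otherwise add $\eta\operatorname{sign}r_i$ to $u_i$ on every free line.

The pass is *accepted* if $V(Y+Z)\le V/2$, and *rejected* otherwise.

**The whole procedure.** Let $\gamma$ be the largest integer power of $2$ not exceeding $V(A)/(dN)$ and, if $\mathcal P\ne\emptyset$, not exceeding $1$. Start with $Y=A$ and $\rho=0$.

In stage $s=0,1,\dots$, put $\tau=\tau_s=2^s\gamma$ and add $\tau$ to $\rho$. Then, for $t=1,2,\dots$, add

$$\sigma=32d\,\Gamma_tH_t\,\tau\tag{2}$$

to $\rho$ and run a pass with $H=H_t$. An accepted pass replaces $Y$ by $Y+Z$. A rejected pass leaves $Y$ unchanged and ends the stage.

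As soon as $V(Y)<\gamma$, stop and apply the final correction of Lemma 4 in the Appendix. It returns $X\in\mathcal X$ with $\|X-Y\|_\infty\le3\gamma$.

By construction, in every pass $\rho\ge\tau$ and the interval (1) contains $[0,\sigma]$.

**Theorem 1.** *The procedure takes work $NQ^{O(1)}$ and depth $Q^{O(1)}$. Its output is $\kappa$-universal, with*

$$\kappa=O\!\left(\frac{h\log n}{\log(h\log n)}\right)\ \text{in case (a)},\qquad \kappa=2^{O(\sqrt{\log n})}\ \text{in case (b)}.$$

**Proof.** We use two facts from Lemma 1 below. Every pass satisfies $\|Z\|_1\le3HV$. A rejected pass yields a table $W$ with

$$\|W\|_\infty\le2d,\qquad \langle W,X'-A\rangle\ge\tau\|W\|_1+V/8\quad\text{for all }X'\in\mathcal X.\tag{3}$$

In particular, after a rejected pass,

$$V\le16d\sum_e\bigl(|x'_e-a_e|-\tau\bigr)_+\quad\text{for all }X'\in\mathcal X.\tag{4}$$

By Lemma 4, some $X'\in\mathcal X$ has $\|X'-A\|_\infty\le3V(A)$. So rejection is possible only while $\tau<3V(A)$. Since $\log(V(A)/\gamma)=O(\ell)$, there are $O(\ell)$ rejected passes and $O(\ell)$ accepted ones. In particular $t\le t_{\max}=O(\ell)$. The work and depth bounds now follow from Lemmas 1 and 4.

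Put

$$\Lambda=\max\Bigl\{1+32d\sum_{t\le t_{\max}}\Gamma_tH_t,\ \ \sum_{t\ge1}3H_t2^{1-t}\Bigr\}.$$

In case (a) we have $\Gamma_tH_t=64\mu/t^2$, so $\Lambda=O(\mu+hL)=O(h\log n/\log(h\log n))$. In case (b), $\Lambda=2^{O(\sqrt{\log n})}$. It suffices to show that $X$ is $O(\Lambda)$-universal.

Let $Y_s$ be the table at the end of stage $s$, let $V_s=V(Y_s)$, and let $f$ be the last stage. Summing the increments of $\rho$, and separately the accepted corrections within one stage, gives

$$\|Y_s-A\|_\infty\le2\Lambda\tau_s,\qquad \|Y_{s+1}-Y_s\|_1\le\Lambda V_s.\tag{5}$$

A stage that changes $Y$ at least halves $V$. Hence $\|Y_f-Y_s\|_1\le2\Lambda V_s$.

Write $S_q(Z)$ for the sum of the $q$ largest numbers $|z_e|$. Fix $X'\in\mathcal X$ and $1\le q\le N$. Let $\theta$ be the $q$-th largest of the numbers $|x'_e-a_e|$, and let $U=\sum_e(|x'_e-a_e|-\theta)_+$. Since $\|X'-A\|_1\ge V(A)/d\ge N\gamma$,

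$$S_q(X'-A)=q\theta+U\ge q\gamma .$$

Let $s$ be the first stage with $\tau_s\ge\theta$, or $s=f$ if there is none. Then $\tau_s\le\max(\gamma,2\theta)$. If $s<f$, stage $s$ ended in a rejection, and (4) gives $V_s\le16dU$. In either case $\|Y_f-Y_s\|_1\le32d\Lambda U$. Therefore

$$S_q(X-A)\le q(2\Lambda\tau_s+3\gamma)+32d\Lambda U=O(\Lambda)\,S_q(X'-A).$$

Ky Fan's dominance theorem [3, Ch. IV] states that if $S_q(Z)\le S_q(Z')$ for all $q$, then $\|Z\|\le\|Z'\|$ in every symmetric norm. This completes the proof. $\Box$

**Lemma 1.** *A pass ends after $O(k^2H^2)$ repetitions, and $\|Z\|_1\le3HV$. If it is rejected, a table $W$ satisfying (3) can be computed with work $NQ^{O(1)}$ and depth $Q^{O(1)}$.*

**Proof.** *Termination.* Let $\Psi_e(g)=\int_0^gz_e\ge0$ and

$$F(u)=\langle b,u\rangle-\sum_e\Psi_e\bigl((B^Tu)_e\bigr).$$

Then $\nabla F=r$, $F(0)=0$, and $F\le HV$ throughout the pass.

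Almost everywhere, $z_e'\le k\delta$ for $|g|\le1$ and $z_e'\le k|z_e|$ for $|g|\ge1$. Integration gives $|z_e|\le\delta+k\Psi_e$. So, as long as $F(u)\ge0$,

$$\sum_e(|z_e|+\delta)\le2V+kHV\le2kHV.$$

For $k|x|\le1$, Gronwall's inequality gives

$$|z_e(g+x)-z_e(g)|\le(\exp(k|x|)-1)(|z_e(g)|+\delta)\le2k|x|\,(|z_e(g)|+\delta).$$

An update moves each $g_e$ by at most $d\eta$. It therefore increases $F$ by at least

$$\eta R-k(d\eta)^2\cdot2kHV=\eta R-\eta V/32\ge\eta V/32 .$$

Thus $F$ stays nonnegative, and there are at most $32H/\eta=O(k^2H^2)$ updates.

*Size of $Z$.* Both $H$ and the potentials are multiples of $\eta$, so a line that is not free has $u_i=H\operatorname{sign}r_i$. At termination this gives $\langle u,r\rangle\ge-HR$, and hence

$$\sum_e|z_e|\,|g_e|=\langle u,b\rangle-\langle u,r\rangle\le2HV.\tag{6}$$

Cells with $|g_e|\le1$ have $|z_e|\le\delta$. It follows that $\|Z\|_1\le V+2HV\le3HV$.

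If $|g_e|\ge2$, then (6) gives $|z_e|\le HV<2^k\delta$. So $z_e$ is the upper end of (1) when $g_e\ge2$, and the lower end when $g_e\le-2$. The upper end is at least $\sigma$. By (6), the number $M$ of cells with $g_e\ge2$ is at most $HV/\sigma$.

*Rejection.* Suppose $\|r\|_1>V/2$, and take $u'$ and $g'=B^Tu'$ from Lemma 2. By its part (i), every $X'\in\mathcal X$ satisfies

$$\sum_eg'_e\,(x'_e-y_e-z_e)=\langle u',r\rangle\ge(\|r\|_1-R)-2R\ge V/4.\tag{7}$$

Put $w_e=0$ if $g'_e<0$ and $a_e<\tau$, and $w_e=g'_e$ otherwise. Then $|w_e|\le2d$. We compare each term on the left of (7) with $m_e=w_e(x'_e-a_e)-\tau|w_e|$.

* If $g'_e<0$, then $y_e+z_e=\max(a_e-\tau,0)$ by part (ii). The term equals $m_e$ when $a_e\ge\tau$, and is at most $0=m_e$ otherwise.
* If $g'_e>0$ and $g_e\ge2$, then $y_e+z_e=a_e+\rho\ge a_e+\tau$. The term is at most $m_e$.
* If $g'_e>0$ and $g_e<2$, then $y_e+z_e\ge a_e-\tau$. The term is at most $m_e+4d\tau$.

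By part (iii), the last case occurs at most $\Gamma_tHV/\sigma$ times. By (2), the total excess is at most $V/8$. Hence $\sum_em_e\ge V/8$, which is (3). $\Box$

The next lemma is where the product structure of a table is used.

**Lemma 2.** *Let $H=H_t$, $\|u\|_\infty\le H$ and $g=B^Tu$. Let $M$ be the number of allowed cells with $g_e\ge2$. There is a vector $u'$ such that, with $g'=B^Tu'$:*

*(i) $\|u'\|_\infty\le2$, $u'_i\ge1$ where $u_i=H$, and $u'_i\le-1$ where $u_i=-H$;*

*(ii) $g'_e<0$ implies $g_e\le-2$;*

*(iii) at most $\Gamma_tM$ allowed cells have both $g'_e>0$ and $g_e<2$.*

*For the potentials of a pass, $u'$ can be computed with work $NQ^{O(1)}$ and depth $Q^{O(1)}$.*

**Proof in case (a).** Write $u_i$ for row potentials and $v_j$ for column potentials. Let $K=H/4=2hLt^2$. For each $c\in\{0,4,\dots,4(K-1)\}$ consider the following candidate for $u'$. It equals $+1$ on the rows with $u_i>c-1$ and on the columns with $v_j>-c-1$. It equals $-1$ on all other lines.

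Every candidate satisfies (i) and (ii). Let $G_c$ be the set of cells that it contributes to (iii). We choose a candidate with the smallest $|G_c|=m$. It remains to prove $m\le\Gamma_tM$, and we may assume $m\ge1$.

A cell of $G_c$ has $c-1<u_i<c+3$ and $-c-1<v_j<-c+3$. Thus different sets $G_c$ share no row or column. Moreover, if $c>c'$, a row $i$ of $G_c$ and a column $j$ of $G_{c'}$ satisfy $u_i+v_j\ge2$.

Delete cells until every $G_c$ has exactly $m$ elements. Let $\deg i$ and $\deg j$ count the remaining cells in row $i$ and column $j$. Call $(i,j)\in G_c$ *good* if $\deg i\cdot\deg j\le2m$. For a fixed row $i$ of $G_c$, fewer than $(\deg i)/2$ columns of $G_c$ have degree above $2m/\deg i$. Summing over the rows shows that at least $m/2$ cells of $G_c$ are good.

Choose a good cell $(i_c,j_c)$ from each $G_c$, uniformly and independently. Give $c$ the *type* $\lfloor\log_\mu\deg i_c\rfloor$; there are at most $L$ types. Join $c>c'$ by an edge if they have the same type and $(i_c,j_{c'})$ is allowed.

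An independent set of a single type gives a triangular sequence of cells, so it has at most $h$ elements. The graph therefore has independence number at most $hL$. By Turán's theorem, its number of edges is at least

$$\frac K2\Bigl(\frac K{hL}-1\Bigr)\ge\frac{K^2}{4hL}.$$

Distinct edges give distinct allowed cells $(i,j)=(i_c,j_{c'})$. Each of them has $u_i+v_j\ge2$ and

$$\deg i\cdot\deg j\le\mu\deg i_{c'}\cdot\deg j_{c'}\le2\mu m .$$

There are at most $M$ cells with these properties. A given one arises with probability at most $(2\deg i/m)(2\deg j/m)\le8\mu/m$. Taking expectations gives $K^2/(4hL)\le8\mu M/m$. Hence $m\le32\mu hLM/K^2=\Gamma_tM$.

**Proof in case (b).** In each of the $d$ directions, rank the lines by decreasing potential. The lines with $u_i=-H$ form one class. Group the others according to the interval $[\lambda^a,\lambda^{a+1})$, $a=0,1,\dots$, that contains their rank. Each direction has at most $L$ classes.

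Let $\bar u$ replace each potential by the maximum over its class, and let $\bar g=B^T\bar u$. Then $\bar g\ge g$, and $\bar u_i=u_i$ wherever $|u_i|=H$. The table $\bar g$ is constant on each *block*, that is, on each product of $d$ classes.

For a class $C$, let $C^\uparrow$ be the set of lines of the same direction whose potential is at least the maximum over $C$. By construction, $|C|\le\lambda|C^\uparrow|$. If $\bar g\ge2$ on $C_1\times\dots\times C_d$, then $g\ge2$ on $C_1^\uparrow\times\dots\times C_d^\uparrow$. So this block has at most $\lambda^dM$ cells. Altogether, at most $(L\lambda)^dM=\Gamma_tM$ cells have $\bar g\ge2$.

Introduce one unknown for each class. Require the sum of the $d$ unknowns of a block to be $\le0$ if $\bar g<2$ on that block, and $\ge0$ if $\bar g>-2$ on it. This is a system $Gv\le0$ in $D\le dL$ unknowns, and $G\bar u\le2$ coordinatewise. Each row of $G$ has $d$ nonzero entries, equal to $\pm1$, so all minors are at most $d^D$ in absolute value.

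We use the following form of Hoffman's bound [4, Theorem 10.5]. Suppose an integer matrix $G$ has $D$ columns and minors bounded by $\beta$, that $Gx\le c$, and that $Gv\le c'$ is solvable. Then some solution satisfies $\|v-x\|_\infty\le D\beta\|c-c'\|_\infty$.

It gives a solution of $Gv\le0$ with $\|v-\bar u\|_\infty\le2Dd^D\le H/4$. Put $u'=4v/(3H)$. Then (i) holds. If $g'_e<0$, then $g_e\le\bar g_e\le-2$, which is (ii). If $g'_e>0$, then $\bar g_e\ge2$, which gives (iii). Finding $v$ requires sorting and one linear program of size polylogarithmic in $n$. $\Box$

**Remark 1.** The triangular rank is at most $c+1$ if each row has at most $c$ forbidden cells. It is also at most the number of distinct row patterns, since two rows with the same pattern cannot both occur in a triangular sequence. This covers rules such as "brand $x$ is not sold in region $y$" when there are few regions.

If cells are forbidden independently with a fixed probability $\pi<1$, a triangular sequence of length $t$ exists with probability at most $n^{2t}\pi^{t(t-1)/2}$. So $h=O(\log n)$ with high probability.

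**Remark 2.** The bound $h$ need not be known. The assumption on the triangular rank is used only for Lemma 2(iii), which can be checked at each rejection. If the check fails, double the guess, up to at most $n$, and restart.

## 3. Relative error in the objective function

The inequalities (3) are lower bounds on the optimum. Combining them turns the factor of Theorem 1 into $1+\varepsilon$ once a norm $\ell_\alpha$ has been chosen.

Fix $1<\alpha<\infty$; the QTP is the case $\alpha=2$. In this section $\|\cdot\|$ is the $\ell_\alpha$ norm, $\|\cdot\|_*$ is the dual $\ell_{\alpha^*}$ norm, and $J^*=\min_{X'\in\mathcal X}\|X'-A\|$. Constants may depend on $\alpha$, and taking a fixed real power counts as one operation.

**Theorem 2.** *In cases (a) and (b), for any $0<\varepsilon\le1$, one can compute $X\in\mathcal X$ and a number $\beta$ such that*

$$\beta\le J^*\le\|X-A\|\le(1+\varepsilon)\beta .$$

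*The work is $NQ^{O(1)}\varepsilon^{-\max(2,\alpha)}$ and the depth is $Q^{O(1)}\varepsilon^{-\max(2,\alpha)}$.*

**Proof.** We maintain a table $W$ and a number $\beta>0$ such that

$$\|W\|_*=1,\qquad\langle W,X'-A\rangle\ge\beta\quad\text{for all }X'\in\mathcal X .$$

This implies $\beta\le J^*$. Lemma 3 below, applied to $A$, supplies a first pair with $\beta\ge J^*/C$, where $C=Q^{O(1)}$.

Let $U$ be the table with $\|U\|=\langle W,U\rangle=1$, and put $Y=A+\beta U$. If $Y\in\mathcal X$, return it. Otherwise apply Lemma 3 to $Y$, obtaining $X$ and $W'$. If $\|X-Y\|\le\varepsilon\beta$, return $X$; the triangle inequality gives the claim.

In the remaining case put $\xi=\varepsilon/C$ and $a=\langle W',U\rangle\in[-1,1]$. For $\theta\ge0$ and $X'\in\mathcal X$,

$$\langle W+\theta W',X'-A\rangle\ge\beta(1+\theta a+\theta\xi).\tag{8}$$

Uniform smoothness of $\ell_{\alpha^*}$ [5, §1.e] provides $c=c(\alpha)\ge1$ such that, for unit vectors and $0\le\theta\le1$,

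$$\|W+\theta W'\|_*+\|W-\theta W'\|_*\le2+c\,\theta^{\min(2,\alpha^*)}.$$

Also $\|W-\theta W'\|_*\ge1-\theta a$. Taking $\theta=(\xi/2c)^{\max(1,\alpha-1)}\le1/2$, we obtain

$$\|W+\theta W'\|_*\le1+\theta a+\theta\xi/2\le2 .$$

Dividing (8) by this norm gives a new pair in which $\beta$ has grown by a factor of at least $1+\theta\xi/4$. Since $\beta$ stays in $[J^*/C,J^*]$, this happens $O((C/\varepsilon)^{\max(2,\alpha)}\log C)$ times. $\Box$

**Lemma 3.** *There is $C=Q^{O(1)}$, $C\ge2$, with the following property. For any real table $Y\notin\mathcal X$ with $\|Y-A\|\le J^*$, one can compute $X\in\mathcal X$ and $W$ with $\|W\|_*=1$ such that*

$$\langle W,X'-Y\rangle\ge\|X-Y\|/C\quad\text{for all }X'\in\mathcal X .$$

*The work is $NQ^{O(1)}$ and the depth is $Q^{O(1)}$.*

**Proof.** First let $Y=A$, and run the procedure of Section 2. For $s<f$, divide the inequality (3) of stage $s$ by $\|W\|_*$. Its right side becomes

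$$\omega_s=\frac{\tau_s\|W\|_1+V_s/8}{\|W\|_*}\ge\frac{(\tau_s\|W\|_1)^{1/\alpha^*}(V_s/8)^{1/\alpha}}{\|W\|_1^{1/\alpha^*}(2d)^{1/\alpha}}=\tau_s^{1/\alpha^*}\Bigl(\frac{V_s}{16d}\Bigr)^{1/\alpha}.$$

By (5),

$$\|Y_{s+1}-Y_s\|\le(6\Lambda\tau_s)^{1/\alpha^*}(\Lambda V_s)^{1/\alpha}\le16d\Lambda\,\omega_s .$$

The table $W=B^T\operatorname{sign}(p-BA)$ satisfies $\langle W,X'-A\rangle=V(A)$ on $\mathcal X$. After normalization it gives one more inequality, whose right side is at least $V(A)/(dN^{1/\alpha^*})\ge\gamma N^{1/\alpha}$. On the other hand,

$$\|Y_0-A\|+\|X-Y_f\|\le(2\Lambda+3)\gamma N^{1/\alpha}.$$

Choose the normalized inequality with the largest right side $\omega$. Adding the estimates above gives $\|X-A\|\le C_1\omega$ with $C_1=O(\ell\Lambda)$.

In general, write $Y=Y^+-Y^-$ and apply this argument with $Y^+$ in place of $A$. If $Y^+\in\mathcal X$, take $X=Y^+$ and $\omega=0$. Since $J^*\le3NV(A)$, we have $V(Y^+)=O(N^2V(A))$, so $\ell$ grows by at most a constant factor.

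Let $y=\|Y^-\|$. The chosen inequality gives $\langle W,X'-Y\rangle\ge\omega-y$. If $y>0$, the norming functional of $Y^-$ is nonnegative and supported where $Y<0$, so it gives an inequality with right side $y$. The better right side is at least $\max(y,\omega/2)$, whereas $\|X-Y\|\le C_1\omega+y$. Take $C=2C_1+1$. $\Box$

**Remark 3.** Let $X^*$ be the exact solution of the QTP. The projection inequality gives

$$\|X-X^*\|_2^2\le\|X-A\|_2^2-\|X^*-A\|_2^2\le3\varepsilon\|X^*-A\|_2^2 .$$

So the error in the table is small relative to the necessary correction, however small that correction is.

## 4. Worst-case examples

We now show that the factors in Theorem 1 cannot be improved, whatever the running time. The norms $\ell_1$ and $\ell_\infty$ already force them.

**Theorem 3.** *Let $n$ be sufficiently large.*

*(a) For every $1\le h\le n^{1/3}$ there is an $n\times n$ problem of triangular rank at most $h$ in which every $\kappa$-universal matrix has $\kappa=\Omega(h\log n/\log(h\log n))$. For $h=1$ it has no forbidden cells.*

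*(b) For every $d\ge3$ there is a problem with sides $n$ and no forbidden cells in which every $\kappa$-universal table has $\kappa\ge2^{\Omega(\sqrt{\log n})}$.*

In both parts we construct a signed rational table $Z$ and put $A=Z^-$ and $p=BZ^+$. Then $A+Z$ is admissible. Every admissible correction $\Delta=X-A$ satisfies $B\Delta=BZ$, and $\Delta_e\ge0$ wherever $z_e\ge0$.

The data can be rescaled to integers. Short sides can be padded by lines with zero targets that repeat an existing pattern, which does not raise the triangular rank.

**Proof of (a).** Put $\lambda=\lceil2h\log^3n\rceil$, $L=\lfloor\log_\lambda n\rfloor\ge2$ and $N_0=\lambda^{L-1}$. A *layer* consists of a set of rows and a set of columns, and different layers are disjoint. We use two kinds of groups of layers.

* A *staircase* has $L$ layers. Its layer $a=0,\dots,L-1$ has $\lambda^a$ rows and $\lambda^{L-1-a}$ columns.
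* A *connector* is one layer with $N_0$ rows and $N_0$ columns.

Arrange $\max(1,\lfloor h/2\rfloor)$ staircases in sequence, with a connector between consecutive ones. Number the layers $(R_k,C_k)$, $k=1,\dots,m$. Then $hL/3\le m\le2hL$. There are at most $3hN_0\le n$ rows, and equally many columns. The sets $R_1$ and $C_m$ are singletons.

Allow $R_k\times C_l$ when the group of layer $l$ is not later than the group of layer $k$. Allow also the single cell $R_1\times C_m$. For $h=1$ all cells are allowed. For $h\ge2$ there are at most $h$ row patterns, so the triangular rank is at most $h$.

Let $Z$ spread mass $+1$ uniformly over each $R_k\times C_k$, and mass $-1$ uniformly over each $R_{k+1}\times C_k$. All these rectangles are allowed and have at least $N_0$ cells, so $\|Z\|_\infty\le1/N_0$. The line sums of $Z$ equal $1$ on $R_1$ and $C_m$ and vanish elsewhere. Hence adding $1$ to the cell $R_1\times C_m$ is also an admissible correction. A $\kappa$-universal correction must therefore satisfy

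$$\|\Delta\|_1\le\kappa,\qquad\|\Delta\|_\infty\le\kappa/N_0 .$$

Let $g=l-k$ on $R_k\times C_l$. This table lies in the range of $B^T$, so $\langle g,\Delta\rangle=\langle g,Z\rangle=m-1$.

The correction can be negative only where $g=-1$. So the cells with $g\le0$ contribute at most $\|\Delta\|_1$ to $\langle g,\Delta\rangle$. Apart from $R_1\times C_m$, the allowed cells with $g>0$ lie inside staircases. They form at most $mL$ rectangles, each with at most $N_0/\lambda$ cells and with $g\le L$. Since $N_0\ge\lambda$,

$$m-1\le\kappa+\frac{\kappa}{N_0}\Bigl(\frac{mL^2N_0}{\lambda}+m\Bigr)\le\kappa\Bigl(1+\frac{2mL^2}{\lambda}\Bigr)\le3\kappa .$$

Thus $\kappa=\Omega(hL)$, as claimed. $\Box$

**Proof of (b).** It suffices to take $d=3$, since further directions can be given one line each. The construction makes the total change obey a Fibonacci recurrence unless some small blocks are heavily loaded.

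*Labels.* Let $K$ be large and $\varphi=(1+\sqrt5)/2$. Let $\psi_k=1$ if $3\mid k$, and $\psi_k=0$ otherwise. Each direction receives labels, and each label has a position in $\mathbb Z^2$ and a weight $f$.

| Direction | Label | Range | Position | Weight $f$ |
|---|---|---|---|---|
| 1 and 2 | $v_k$ | $0\le k\le K+4$ | $(k,\psi_k)$ | $\varphi^k$ |
| 1 | $w_k$ | $2\le k\le K+3$ | $(2k,4)$ | $2\varphi^k$ |
| 2 | $c_{a,b}$ | $a,b\in\{0,1\}$ | $(-a,2b-4)$ | $0$ |
| 3 | $z_k$ | $2\le k\le K+3$ | $(2k,2\psi_k)$ | $2\varphi^k$ |
| 3 | $z'_k$ | $2\le k\le K+3$ | $(2k-1,2\psi_{k+1})$ | $2\varphi^k$ |
| 3 | $o_0,\ o_1$ | | $(4,1),\ (6,0)$ | $0$ |

Call a triple $[x,y,z]$, with one label from each direction, *tight* if the positions satisfy $x+y=z$. Put $\Phi=f(x)+f(y)-f(z)$. We claim that

$$\Phi\ge0\quad\text{on every tight triple.}\tag{9}$$

This is clear for $z=o_0,o_1$. The second coordinates exclude the pairs $(w,v)$ and $(v,c)$. A tight triple starting with $w_a$ and ending in $z_k$ or $z'_k$ has $a=k$, so $\Phi=0$. For $[v_a,v_b,z_k]$ we have $a+b=2k$, and (9) follows from convexity.

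For $[v_a,v_b,z'_k]$ we have $a+b=2k-1$. The pair $\{k,k-1\}$ is impossible, because $\psi_k+\psi_{k-1}=1-\psi_{k+1}\ne2\psi_{k+1}$. By convexity, $\varphi^a+\varphi^b\ge\varphi^{k+1}+\varphi^{k-2}=2\varphi^k$. This proves (9).

*A combination with small margins.* For formal linear combinations of triples, define $\partial$ by letting $\partial[x,y,z]$ be the formal sum of the three labels. Write $x_k$ for the sum of the two copies of $v_k$, and put

$$t_j=x_{j+4}-x_{j+3}-x_{j+1}+x_j .$$

For $j=0,1$ and $2\le k\le K+3$, define

$$T_j=[v_{j+4},v_j,o_j]+[v_j,v_{j+4},o_j]-[v_{j+3},v_{j+1},o_j]-[v_{j+1},v_{j+3},o_j],$$

$$E_k=[v_{k+1},v_{k-2},z'_k]+[v_{k-2},v_{k+1},z'_k]-2[v_k,v_k,z_k]+2[w_k,c_{0,\psi_k},z_k]-2[w_k,c_{1,\psi_{k+1}},z'_k].$$

All these triples are tight. Those in $E_k$ have $\Phi=0$, and those in $T_0,T_1$ have $\Phi\le\varphi^5+\varphi<13$. Moreover, $\partial T_j=t_j$ for $j=0,1$, and

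$$\partial E_k=x_{k+1}-2x_k+x_{k-2}+2c_{0,\psi_k}-2c_{1,\psi_{k+1}} .$$

Since $\psi$ has period three,

$$\partial(E_{j+5}-E_{j+2})=x_{j+6}-2x_{j+5}+2x_{j+2}-x_j=t_{j+2}-t_{j+1}-t_j .$$

Define $T_{j+2}=T_{j+1}+T_j+E_{j+5}-E_{j+2}$ for $0\le j\le K-2$. Then $\partial T_K=t_K$, and the absolute values of the coefficients of $T_K$ sum to $O(\varphi^K)$.

*The table.* For a label at position $(a,b)$ put $s=10a+b$. Let $\bar s=\max|s|=O(K)$, $\lambda=4^K$ and $N_0=\lambda^{3\bar s}$. Replace each label by $\lambda^{\bar s+s}$ lines in directions 1 and 2, and by $\lambda^{\bar s-s}$ lines in direction 3. All sides are at most $2^{O(K^2)}$, so we may take $K=\Omega(\sqrt{\log n})$.

A triple becomes a block of $N_0\lambda^\chi$ cells, where $\chi=s(x)+s(y)-s(z)$. The second coordinate of $x+y-z$ has absolute value less than $10$. Hence $\chi=0$ exactly for tight triples.

Let $Z$ spread each coefficient of $-T_K$ uniformly over its block. Then $\|Z\|_\infty=O(\varphi^K/N_0)$. Since $\partial T_K=t_K$, we also have $V(A)=8$. By Lemma 4, some admissible correction has $\ell_1$ norm at most $24$. A $\kappa$-universal correction therefore satisfies

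$$\|\Delta\|_1\le24\kappa,\qquad\|\Delta\|_\infty=O(\kappa\varphi^K/N_0).$$

*The estimate.* Put $g=\Phi+2\varphi^{K+3}\chi$. This table lies in the range of $B^T$ and equals $\Phi$ on the support of $Z$. Consequently

$$\langle g,\Delta\rangle=\langle\Phi,Z\rangle=-2\varphi^K(\varphi^4-\varphi^3-\varphi+1)=-4\varphi^K .$$

By (9) and the bound $\Phi\ge-2\varphi^{K+3}$, we have $g\ge0$ wherever $\chi\ge0$. The correction can be negative only on the support of $Z$, where $g<13$. So the cells with $\chi\ge0$ contribute at least $-13\|\Delta\|_1$. There are $O(K^3N_0/\lambda)$ cells with $\chi<0$, and on them $|g|=O(K\varphi^K)$. Therefore

$$4\varphi^K\le312\,\kappa+O\bigl(K^4\varphi^{2K}4^{-K}\bigr)\,\kappa=O(\kappa),$$

because $\varphi^2<4$. $\Box$

**Remark 4.** In [1] the forbidden cells are exactly the zeros of $A$. Theorem 3 holds under that convention too. Add a sufficiently small constant to all allowed cells of $A$, and adjust $p$ accordingly. The comparison corrections remain admissible, and the estimates change by an arbitrarily small amount.

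**Remark 5.** Proportional fitting is far from the bound of Theorem 1. Take an $n\times n$ matrix with $a_{11}=n$ and all other entries $1$. Raise the first row sum and the first column sum by $\delta\in(0,1]$. For small $\delta$ the convergence condition of [1] holds. The correction

$$\Delta_{ij}=\delta\,(\mathbf 1_{i=1}/n+\mathbf 1_{j=1}/n-1/n^2)$$

is admissible and has Euclidean norm at most $\delta\sqrt{2/n}$.

By symmetry, the limit of proportional fitting is $x_{ij}=a_{ij}s_is_j$ with $s_2=\dots=s_n=s$. The row equations are

$$s_1s+(n-1)s^2=n,\qquad n(s_1^2-1)+(n-1)(s_1s-1)=\delta .$$

They force $s<1<s_1$, so $\delta\le(2n-1)(s_1^2-1)$ and $x_{11}-a_{11}\ge\delta/2$. The Euclidean norm of this correction exceeds the optimum by a factor of at least $\sqrt{n/8}$.

## 5. Conclusions

Exact simultaneous optimality goes back to Veinott [6], who proved it for the flows leaving a single node of a network. Schoot Uiterkamp [7] characterizes the phenomenon through (bi-)submodular polyhedra. Goel and Meyerson [8] developed the approximate version, including the reduction to sums of largest entries used here. In general the simultaneous factor can be polynomial: it is $\Omega(\sqrt N)$ already for covering polyhedra in $\mathbb R^N$ [9]. For tables, the closest earlier result we know is the rounding of Altschuler, Weed and Rigollet [10], extended to more indices in [11]. It is optimal up to a constant factor in $\ell_1$. Theorems 1 and 3 determine the factor for all symmetric norms together. They show that it must grow with the size of the table, and that two indices behave very differently from three.

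The QTP has strongly polynomial algorithms [12, 13], and for matrices it can be solved to high accuracy in almost linear sequential time [14]. Parallel row-action methods are described in [15]. For linear costs there are parallel algorithms with additive error [16], and exact ones of depth $\tilde O(\sqrt n)$ [17]. An additive bound says little when $A$ is nearly admissible, which is the usual situation in forecasting. We know of no earlier QTP algorithm that combines relative error, exact feasibility, nearly linear work and polylogarithmic depth. Theorem 2 does so for matrices of polylogarithmic triangular rank, with a polylogarithmic dependence on $V(A)$ when cells are forbidden.

Several tools are borrowed. The ascent estimate in Lemma 1 follows the usual potential analysis of scaling methods, as in [10]. Improving a crude approximation to $1+\varepsilon$ is in the spirit of Sherman [18], and combining valid inequalities in this way goes back to Haugazeau [19]. The grid rounding in the Appendix follows Cohen [20]. The new ingredients are Lemma 2, the scheme of growing boxes that uses it, and the two constructions of Section 4.

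The exponents in our running times are large and have not been optimized, and we make no claim about practical speed. Forbidden cells in tables with three or more indices are not covered.

## 6. Appendix

We give the final correction used in Section 2.

**Lemma 4.** *Let $Y\ge0$.*

*(i) If $\mathcal P=\emptyset$, there is $X\in\mathcal X$ with $\|X-Y\|_1\le3V(Y)$.*

*(ii) If $d=2$, the targets are multiples of $\gamma$ and $V(Y)<\gamma$, there is $X\in\mathcal X$ with $\|X-Y\|_\infty\le\gamma$.*

*Both tables can be computed with work $N(\log n)^{O(1)}$ and depth $(\log n)^{O(1)}$. Furthermore, in cases (a) and (b), some $X'\in\mathcal X$ has $\|X'-A\|_\infty\le3V(A)$.*

**Proof.** (i) We follow [10, 11]. One direction at a time, scale down the lines whose sums exceed their targets. This removes mass at most $V(Y)$. The remaining deficits form $d$ nonnegative vectors with a common sum of at most $2V(Y)$. Add their tensor product, normalized to that sum, or add nothing if the sum is zero.

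(ii) Round all entries down to multiples of $\beta=\gamma2^{-\lceil\log2N\rceil}$. Now $V<2\gamma$. While $\beta<\gamma$, pass from multiples of $\beta$ to multiples of $2\beta$ as follows.

Call a cell *odd* if its entry is an odd multiple of $\beta$. Within each line, pair up the odd cells, leaving at most one unpaired. The pairings arrange the odd cells into paths and even cycles. Along each of them add $+\beta$ and $-\beta$ alternately. The entries remain nonnegative.

Only lines with an unpaired cell change their sums, and each is affected by one end of one path. The residual of such a line is an odd multiple of $\beta$. The two choices of signs on a path therefore change $V$ by opposite amounts. Choose one that does not increase $V$. The paths and cycles are processed in parallel by pointer jumping.

At the end all entries are multiples of $\gamma$, each has moved by at most $\gamma$, and $V<2\gamma$. The row residuals and the column residuals have equal sums, so $V$ is a multiple of $2\gamma$. Hence $V=0$.

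The last assertion follows from (i) when $\mathcal P=\emptyset$. For $d=2$, choose $X'\in\mathcal X$ minimizing $\|X'-A\|_1$, and view $X'-A$ as a flow between rows and columns. A directed cycle could be cancelled by moving its entries towards $A$, so the flow is acyclic. Every arc then carries at most the total supply $V(A)/2$. $\Box$
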